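# Consistency of Local Ordinal Embedding: A Direct Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the recovery of a random sample in $\mathbb R^p$ from its unweighted, directed $k$-nearest neighbor graph. The consistency theorem of Terada & von Luxburg (2014) asserts that every optimal local ordinal embedding approaches the sample, up to a similarity. We give a direct geometric proof that needs no density estimates, shortest path limits or multidimensional scaling. It covers all dimensions and the whole original range of $k$, and it shows that even the largest error of a single point tends to zero. The error measure in the printed theorem lacks a factor $1/n$, and we show that the statement is false without it.

## 1. Introduction

Consider points $X_1,\dots,X_n$ drawn from a density on a convex set in $\mathbb R^p$. Their positions are hidden, and for each point we are told only the indices of its $k$ nearest neighbors. Local ordinal embedding (LOE) looks for a configuration $\hat X_1,\dots,\hat X_n\in\mathbb R^p$ with the same neighbors. Theorem 3 of Terada & von Luxburg (2014) states that LOE recovers the sample up to a similarity if

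$$k/n\to0\qquad\text{and}\qquad k^{p+2}/(n^2\log^pn)\to\infty. \tag{$\star$}$$

**A direct proof.** We study the map $X_i\mapsto\hat X_i$ itself. Let $h\asymp(k/n)^{1/p}$ be the size of a neighborhood. For $p\ge2$, a limit argument shows that the map is nearly a similarity on each neighborhood away from the boundary. Linearizing the constraints reduces the relative error to $o(h)$. This is small enough to join the $O(1/h)$ neighborhoods along a segment. For $p=1$ a maximum principle suffices. Beyond basic analysis we use two classical facts: the Vapnik–Chervonenkis inequality, and the theorem that maps preserving distance one are isometries.

**The error measure.** The printed theorem uses the *sum* of the $n$ squared errors. Its proof sketch passes from distance errors $\varepsilon$ to a bound $C\varepsilon^2$, which is a statement about their *mean*. The mean is the necessary reading, because for every $p\ge5$ the sum can diverge (Section 5). We prove that the *maximum* error tends to zero, and therefore the mean does too.

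## 2. Related work

**Estimation from kNN graphs.** The only earlier argument for the theorem that we know is the original sketch. It estimates the density from the graph (von Luxburg & Alamgir, 2013), shows that reweighted shortest paths converge, and applies the perturbation theory of Sibson (1979). Arias-Castro (2017) points out that the proof behind the first step appears incomplete. Hashimoto et al. (2015) estimate the density by a random walk, under an equicontinuity hypothesis that they conjecture to hold. This route also needs a further step: its distance estimates are justified for an i.i.d. sample, and an arbitrary configuration with the same graph is not such a sample. We use none of these results.

**Uniqueness of ordinal embedding.** For complete ordinal information, passage to a continuum limit goes back to Shepard (1966). It was developed by Kleindessner & von Luxburg (2014), Arias-Castro (2017) and Arias-Castro et al. (2023). Closest to our work is the theorem on local comparisons in Arias-Castro (2017). It assumes that all distance comparisons within neighborhoods are known, and that $k\gg\sqrt{n\log n}$. Cucuringu & Woodworth (2015) align local patches algorithmically.

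**Borrowed techniques.** Improving an approximation by rescaling and linearizing is the scheme of De Giorgi (1961). Chaining local approximations is familiar from John (1961) and Arias-Castro (2017). The exchange of limits in Lemma 6 is in the spirit of Grothendieck (1952).

## 3. Local ordinal embedding

**The problem.** Let $S=\{X_1,\dots,X_n\}$. Almost surely there are no ties among its distances. For $x\in S$, let $R(x)$ be the distance to the $k$th nearest neighbor, and put $N(x)=S\cap B(x,R(x))$. All balls are closed, so $N(x)$ has $k+1$ elements, including $x$.

We write an embedding as a map $\phi:S\to\mathbb R^p$, with $\phi(X_i)=\hat X_i$. For a fixed $\delta>0$, LOE minimizes

$$\mathrm{Err}_{\rm local}=\sum_{x\in S}\ \sum_{y\in N(x)\setminus\{x\}}\ \sum_{z\in S\setminus N(x)}\max\big[0,\ \|\phi(y)-\phi(x)\|+\delta-\|\phi(z)-\phi(x)\|\big]^2 .$$

**Global optima.** A large multiple of the sample has objective value zero, hence so does every global optimum $\phi$. With $\rho(x):=\max_{y\in N(x)}\|\phi(y)-\phi(x)\|$, this gives

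$$z\in N(x)\iff\|\phi(z)-\phi(x)\|\le\rho(x)\qquad(x,z\in S). \tag{1}$$

This is the only property of $\phi$ that we use.

## 4. Local ordinal embedding: consistency

A similarity is a map $T(x)=aOx+b$ with $a>0$ and $O$ orthogonal. We write $|T|=a$. Taking infima over all similarities, define

$$\Delta_{sim}(X,\hat X)=\inf_T\sum_i\|X_i-T\hat X_i\|^2,\qquad\Delta_\infty(X,\hat X)=\inf_T\max_i\|X_i-T\hat X_i\|.$$

**Theorem 1** (Uniform consistency of LOE)**.** *Let $p\ge1$, and let $\mathcal X\subset\mathbb R^p$ be compact and convex with nonempty interior. Draw $X_1,\dots,X_n$ independently from a density $f$ on $\mathcal X$ that is positive and continuously differentiable on $\mathcal X$. If $(\star)$ holds, there are numbers $\varepsilon_n\to0$ such that, with probability at least $1-1/n$, every global optimum $\hat X$ of $\mathrm{Err}_{\rm local}$ satisfies $\Delta_\infty(X,\hat X)\le\varepsilon_n$. In particular, $\Delta_{sim}(X,\hat X)/n\to0$ in probability.*

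### 4.1. Geometry of the sample

Let $\mu$ be the law of $X_1$. Let $\mathcal A$ be the class of intersections of at most five sets, each a ball or the complement of a ball. This class has finite VC dimension. For such a class, the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1) provides a constant $C$ such that, with probability at least $1-1/n$,

$$|\#(S\cap A)-n\mu(A)|\le C\sqrt{\log n\cdot\max\{\#(S\cap A),\,n\mu(A)\}}\qquad\text{for all }A\in\mathcal A. \tag{2}$$

For each $n$, fix any sample without ties that satisfies (2), and any $\phi$ that satisfies (1). It suffices to show that $\Delta_\infty\to0$ along every such sequence, so the rest of the proof is deterministic. Throughout, $n$ is large, and constants do not depend on $n$.

Let $\omega$ be the volume of the unit ball. For $x\in\mathcal X$, put

$$d(x)=\operatorname{dist}(x,\partial\mathcal X),\qquad r(x)=\Big(\frac{k}{n\omega f(x)}\Big)^{1/p},\qquad h=C_0(k/n)^{1/p},$$

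where $C_0$ is a large constant. Condition $(\star)$ says that $h\to0$ and $kh^2\asymp nh^{p+2}\gg\log n$.

**Lemma 2** (Sample geometry)**.** *The following hold uniformly.*

*(a) For fixed $\varepsilon>0$, every $A\in\mathcal A$ with $\mu(A)\ge\varepsilon h^{p+2}$ meets $S$. Every point of $\mathcal X$ is within $o(h^{1+2/p})$ of $S$.*

*(b) Both $R$ and $r$ take values in $[\kappa h,h]$, for a constant $\kappa>0$. If $x\in S$ and $d(x)\ge h$, then $R(x)=r(x)+o(h^2)$.*

*Proof.* By convexity, $\mu(B(x,t))\asymp t^p$ for $x\in\mathcal X$ and $t\le\operatorname{diam}\mathcal X$. By (2), a set in $\mathcal A$ that misses $S$ has measure $O(\log n/n)=o(h^{p+2})$. This proves (a).

Next, (2) gives $n\mu(B(x,R(x)))=k+O(\sqrt{k\log n})=k(1+o(h))$. This yields the bounds in (b) when $C_0$ is large. If $d(x)\ge h$, the linear term of $f$ integrates to zero over the ball, so $\mu(B(x,R(x)))=\omega R(x)^p(f(x)+o(h))$. Solving for $R(x)$ finishes the proof. □

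**Lemma 3** (Crude growth bound)**.** *We have $\rho>0$, and there is a constant $C_1$ such that, for all $x,z\in S$,*

$$\max\{\rho(z),\ \|\phi(z)-\phi(x)\|\}\le2^{C_1(1+\|z-x\|/h)}\rho(x).$$

*Proof.* If $y\in N(x)$, then $B(\phi(y),2\rho(x))$ contains the images of all $k+1$ points of $N(x)$. Hence $\rho(y)\le2\rho(x)$ by (1). Divide $[x,z]$ into steps of length at most $\kappa h/2$, and move each division point to a nearest sample point. By Lemma 2, each point of this chain lies in the neighborhood of the previous one. Summing a geometric series gives the bound. If $\rho(x)=0$, the bound makes $\phi$ constant, contrary to (1). □

### 4.2. From local to global

We measure how far $\phi$ is from a similarity near a point $c\in\mathcal X$ by

$$E_t(c)=\frac1h\,\inf_T\ \max_{x\in S\cap B(c,th)}\|T\phi(x)-x\|.$$

**Lemma 4** (Gluing)**.** *There are constants $\eta_0,C>0$ with the following property. Let $L\ge1$ be an integer, and let $K\subset\{d\ge h\}$ be convex with diameter at most $Lh$. If $E_1<\eta\le\eta_0/L$ on $K$, then some similarity $T$ satisfies*

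$$\|T\phi(x)-x\|\le CL^2\eta h\quad\text{and}\quad|T|\rho(x)\le4h\qquad\text{for all }x\in S\cap K.$$

*Proof.* For each $c\in K$, choose a similarity $T_c$ with error at most $\eta h$ on $B(c,h)$. Suppose $\|c-c'\|\le h$. Then $B(c,h)\cap B(c',h)$ contains $p+1$ sample points within $o(h)$ of the vertices of a regular simplex of side $h/4$. Their images under $T_{c'}\phi$ are within $\eta h+o(h)$ of these vertices. The affine map $A=T_cT_{c'}^{-1}$ moves each of these images by at most $2\eta h$. For small $\eta_0$, it follows that

$$|A|\le1+C\eta,\qquad\|Aw-w\|\le C\eta\,(h+\|w-c\|)\quad(w\in\mathbb R^p).$$

Fix $c_0\in K$ and take $T=T_{c_0}$. Given $x\in S\cap K$, let $c_0,\dots,c_L=x$ be equally spaced, and put $e_j=\|T_{c_j}\phi(x)-x\|$. Then

$$e_L\le\eta h,\qquad e_{j-1}\le(1+C\eta)e_j+C\eta(L+1)h.$$

Since $(1+C\eta)^L\le2$ for small $\eta_0$, we obtain $e_0=O(L^2\eta h)$ and $|T|\le2|T_x|$. Finally, $N(x)\subset B(x,h)$ gives $|T_x|\rho(x)\le h+2\eta h\le2h$. □

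*Proof of Theorem 1 for $p\ge2$.* Consider the convex sets $K_j=\{d\ge10jh\}$, and put $m=\lceil\alpha\log(1/h)\rceil$ for a constant $\alpha>0$ chosen at the end. Proposition 5 below applies to every sequence of centers in $K_m$. It therefore gives $\varepsilon=\varepsilon(n)\to0$ such that

$$E_1\le E_{10}\le\varepsilon\quad\text{and}\quad E_1\le\varepsilon\,(E_{10}+h)\qquad\text{on }K_m .$$

For $j\ge m$, let $\eta_j=\sup_{K_j}E_1$. If $c\in K_{j+1}$, then $B(c,10h)\subset K_j$, and Lemma 4 with $L=20$ gives $E_{10}(c)\le C(\eta_j+h)$. Hence $\eta_{j+1}\le C'\varepsilon(\eta_j+h)$. After $m$ steps,

$$\eta_{2m}\le(C'\varepsilon)^m+2C'\varepsilon h=o(h).$$

Now apply Lemma 4 to $K_{2m}$, with $L=O(1/h)$ and $\eta=\eta_{2m}+h^2$. We get one similarity $T$ such that $\|T\phi(x)-x\|=o(1)$ and $|T|\rho(x)\le4h$, uniformly on $S\cap K_{2m}$.

It remains to treat the points near the boundary. Fix an interior point $x^*$ of $\mathcal X$. Convexity gives $d(z+t(x^*-z))\ge t\,d(x^*)$ for $t\in[0,1]$. So each $z\in S$ is within $C_2mh=o(1)$ of some $x\in S\cap K_{2m}$, where $C_2$ depends only on $\mathcal X$. Choose $\alpha=1/(C_1C_2)$. By Lemma 3,

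$$\|T\phi(z)-T\phi(x)\|\le4h\cdot2^{C_1(1+C_2m)}=O(h^{1-\log2})=o(1).$$

Thus $\|T\phi(z)-z\|=o(1)$ uniformly on $S$. □

### 4.3. Local rigidity

We now supply the local statement on which this proof rests.

**Proposition 5** (Local rigidity)**.** *Let $p\ge2$, and let $c_n\in\mathcal X$ satisfy $d(c_n)/h\to\infty$. Then*

$$\text{(a)}\ \ E_{10}(c_n)\to0,\qquad\qquad\text{(b)}\ \ E_1(c_n)=o\big(E_{10}(c_n)+h\big).$$

Part (a) comes from a continuum version of (1). We write $\operatorname{Lim}$ for the limit along a fixed free ultrafilter on $\mathbb N$. It assigns to each bounded sequence one of its accumulation points, preserves weak inequalities, and commutes with continuous functions. We also use the theorem of Beckman & Quarles (1953): *for $p\ge2$, a map $\mathbb R^p\to\mathbb R^p$ that sends all pairs at distance one to pairs at distance one is an isometry.* Totik (2020) gives a short elementary proof.

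**Lemma 6** (Continuum version)**.** *Let $p\ge2$, $\Phi:\mathbb R^p\to\mathbb R^p$ and $\sigma:\mathbb R^p\to(0,\infty)$, with $\Phi$, $\sigma$ and $1/\sigma$ bounded on bounded sets. Suppose that $\|\Phi(z)-\Phi(x)\|$ is at most $\sigma(x)$ when $\|z-x\|<1$, and at least $\sigma(x)$ when $\|z-x\|>1$. Then $\Phi$ is a similarity.*

*Proof.* Let $v_j=(j^{-p},j^{-p-1},\dots,j^{-2p+1})$, and define

$$\Psi(x)=\operatorname{Lim}_j\Phi(x+v_j),\qquad\tau(x)=\operatorname{Lim}_j\sigma(x+v_j)>0 .$$

Let $z=x+\theta$ with $\|\theta\|=1$. For large $j$, the number $\langle\theta,v_j\rangle$ has a fixed sign and dominates $\|v_j\|^2=O(j^{-2p})$. So for all large $i$ and $j$, the lengths $\|\theta+v_j\|$ and $\|\theta-v_i\|$ lie strictly on opposite sides of $1$. By hypothesis, one of the two iterated limits of

$$\|\Phi(z+v_j)-\Phi(x+v_i)\|-\sigma(x+v_i)$$

is therefore at most zero, and the other is at least zero. Both equal $\|\Psi(z)-\Psi(x)\|-\tau(x)$, so this number vanishes.

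By symmetry, $\tau(x)=\tau(z)$. Any two points are joined by unit steps, so $\tau$ is constant, and $\Psi/\tau$ is an isometry by the Beckman–Quarles theorem. Finally, if $\|z-x\|<1$, the hypothesis at the centers $z+v_j$ gives $\|\Phi(x)-\Psi(z)\|\le\tau$. Thus $\Psi^{-1}\Phi(x)$ is within distance $1$ of every such $z$, and must equal $x$. □

*Proof of Proposition 5.* We use the coordinates $(x-c_n)/r(c_n)$ and rescale $R$ accordingly. The number $h$ keeps its value. The ball defining $E_t(c_n)$ becomes $B(0,t\lambda_n)$, where $\lambda_n=h/r(c_n)\in[1,1/\kappa]$. It suffices to prove each claim along a subsequence of any given subsequence, so we may assume $\lambda_n\to\lambda\ge1$. Write $B_t=B(0,t\lambda)$.

By Lemma 2, every point of $\mathbb R^p$ is now a limit of sample points. Within a fixed bounded region, sets in $\mathcal A$ whose volume is at least a constant times $h^2$ meet $S$. Lemma 2(b) and a first-order expansion of $f^{-2/p}$ give

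$$R(z)^2=\ell_n(z)+o(h) \tag{3}$$

uniformly on bounded sets, for affine functions $\ell_n\to1$.

**Part (a).** Normalize the embedding so that $\phi=0$ and $\rho=1$ at a sample point nearest to the origin. By Lemma 3, the functions $\phi$, $\rho$ and $1/\rho$ are bounded on bounded sets, uniformly in $n$. For each $x\in\mathbb R^p$, choose a bounded sequence of sample points with $\operatorname{Lim}x_n=x$. Put $\Phi(x)=\operatorname{Lim}\phi(x_n)$ and $\sigma(x)=\operatorname{Lim}\rho(x_n)$.

By (1), (3) and Lemma 6, $\Phi$ is a similarity, whatever sequences were chosen. Similarities are continuous, so changing the sequence at a single $x$ cannot change $\Phi(x)$. Hence $\operatorname{Lim}\|\Phi^{-1}\phi(x_n)-x_n\|=0$ for *every* bounded sequence of sample points. Taking $x_n$ to maximize this error on $B(0,10\lambda_n)$ proves (a).

**Part (b).** Put $\eta=\lambda_n(E_{10}(c_n)+h)$, so that $h\le\eta\to0$. After composing $\phi$ with a similarity, we have

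$$\phi(x)=x+\eta\,u_n(x),\qquad\|u_n\|\le1\ \text{ on }S\cap B(0,10\lambda_n).$$

*Step 1: Linearizing a constraint.* Let $z\in B_8$, and let $\theta,\theta'$ be linearly independent unit vectors. Let $x_n\to z+\theta$ and $x_n'\to z+\theta'$ be sample points. We claim that there are sample points $z_n\to z$ with

$$\langle u_n(x_n)-u_n(z_n),\theta\rangle\le\langle u_n(x_n')-u_n(z_n),\theta'\rangle+o(1). \tag{4}$$

Fix $\varepsilon>0$, and consider the set of $w\in B(z,\varepsilon)$ such that

$$-2\varepsilon h<\|w-x_n\|^2-\ell_n(w)\le-\varepsilon h,\qquad\varepsilon h<\|w-x_n'\|^2-\ell_n(w)\le2\varepsilon h .$$

It is the intersection of a ball with two spherical shells, so it belongs to $\mathcal A$. The two quadratic functions converge to functions that vanish at $z$ and have independent gradients $-2\theta,-2\theta'$ there. Adding $p-2$ affine coordinates and applying the inverse function theorem shows that the set has volume at least a constant times $h^2$. It therefore contains a sample point $z_n$. By (3), $x_n\in N(z_n)$ and $x_n'\notin N(z_n)$.

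Letting $\varepsilon\to0$ sufficiently slowly, we also obtain $z_n\to z$ and $\|x_n'-z_n\|^2-\|x_n-z_n\|^2=o(h)$. By (1),

$$\|\phi(x_n)-\phi(z_n)\|^2<\|\phi(x_n')-\phi(z_n)\|^2 .$$

Expanding both sides and dividing by $2\eta\ge2h$ gives (4).

*Step 2: Passing to the limit.* Let $x_n$ and $y_n$ be sample points with the same limit $x\in B_7$. Given independent unit vectors $\theta,\theta'$, put $z=x-\theta$ and choose sample points $x_n'\to z+\theta'$. Apply (4) to the pairs $(x_n,x_n')$ and $(x_n',y_n)$. Since $\|u_n\|\le1$, both

$$\langle u_n(x_n)-u_n(x_n'),\theta\rangle\quad\text{and}\quad\langle u_n(x_n')-u_n(y_n),\theta\rangle$$

are at most $2\|\theta-\theta'\|+o(1)$. Add these bounds, let $n\to\infty$, and then let $\theta'\to\theta$. As $\theta$ is arbitrary, $u_n(x_n)-u_n(y_n)\to0$.

So the $u_n$ are asymptotically equicontinuous. The Arzelà–Ascoli argument gives a subsequence and a continuous $u$ on $B_7$ such that $u_n(x_n)\to u(x)$ whenever $x_n\to x$. By (4) and symmetry,

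$$s(z):=\langle u(z+\theta)-u(z),\theta\rangle \tag{5}$$

does not depend on the unit vector $\theta$, for $z\in B_6$. Reversing $\theta$ shows that $s(z+\theta)=s(z)$ for $z\in B_5$. Two nearby points are both at distance one from some third point, so $s$ is constant on $B_5$.

*Step 3: Solving the linear equation.* Write $D_ag(x)=g(x+a)-g(x)$. By (5), $D_\theta D_{\theta'}u$ is orthogonal to both $\theta$ and $\theta'$ on $B_4$. Fix a unit vector $e$ and a two-dimensional subspace containing it, and put $g=\langle u,e\rangle$. Then $D_\theta D_{\theta'}g=0$ on $B_4$ for independent unit vectors in this subspace, and by continuity for all its unit vectors.

Every $a=te$ with $|t|\le2$ is a sum $\theta+\theta'$ of two such vectors. For $x\in B_2$, we get

$$D_a^2g(x)=D_{\theta'}^2g(x)+2D_\theta D_{\theta'}g(x+\theta')+D_\theta^2g(x+2\theta')=0 .$$

So the continuous function $g$ is affine on each chord of $B_2$ parallel to $e$. A chord that meets $B_{3/2}$ is longer than $1$, so by (5) the slope on it is $s$. As $e$ is arbitrary,

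$$\langle u(x)-u(y),x-y\rangle=s\|x-y\|^2\qquad(x,y\in B_{3/2}).$$

Thus $W(x)=u(x)-u(0)-sx$ satisfies $\langle W(x),x\rangle=0$, and then $\langle W(x),y\rangle=-\langle x,W(y)\rangle$. Taking basis vectors for $y$ shows that $W$ is linear and skew-symmetric. Consequently,

$$T(x)=\eta\,u(0)+\exp(\eta s)\exp(\eta W)\,x$$

is a similarity with $|T|\to1$, and $\phi-T=o(\eta)$ uniformly on $S\cap B(0,\lambda_n)$. Applying $T^{-1}$ gives $E_1(c_n)=o(\eta)$. □

**Choice of $k$.** Step 1 explains the lower bound in $(\star)$. In the original coordinates, two transversal shells of radius about $h$ and width about $h^2$ intersect in volume about $h^{p+2}$. The condition $nh^{p+2}\gg\log n$ places a sample point in every such intersection.

### 4.4. The one-dimensional case

*Proof of Theorem 1 for $p=1$.* Rescale the sample so that its extreme points are $0$ and $1$. By Lemma 2, $R\asymp h$ and the gaps between consecutive points are $o(h^2)$. Each $N(x)$ is a block of $k+1$ consecutive points and includes those adjacent to $x$. Put $I(x)=[\phi(x)-\rho(x),\phi(x)+\rho(x)]$.

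*Step 1: Orientation.* Let $z>x$ with $z\notin N(x)$. We show that $\phi(z)-\phi(x)$ has the sign of $\phi(1)-\phi(0)$.

Replacing $z$ by its successor preserves the sign. Otherwise $I(z)$ would contain $I(x)$ as well as $\phi(z)$, and thus the images of more than $k+1$ points. So we may move $z$ to $1$. Replacing $x$ by its predecessor $x'$ then preserves the sign too, because $\phi(x')\in I(x)$ and $\phi(1)\notin I(x)$. Moreover $1\notin N(x')$, because $x'+R(x')\le x+R(x)$. So we may move $x$ to $0$.

The case $z<x$ is symmetric. After a similarity, we therefore have $\min\phi=0$ and $\max\phi=1$, and $\phi(z)-\phi(x)$ has the sign of $z-x$ whenever $z\notin N(x)$. In particular, $\phi$ vanishes at some point of $N(0)$.

*Step 2: Maximum principle.* Fix $\varepsilon\in(0,1)$ and put $q(t)=t+\varepsilon t(1-t)$. Let $\phi-q$ attain its maximum $M$ at $x\in S$. We claim that $M\le Ch$.

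If $1\in N(x)$, then $M\le1-x\le Ch$. Otherwise, let $b$ be the first sample point to the right of $N(x)$. By (1) and Step 1,

$$2\phi(x)<\phi(a)+\phi(b)\qquad\text{for all }a\in N(x). \tag{6}$$

Suppose that $0\notin N(x)$, and take $a=\min N(x)$. Then $a=x-R(x)+o(h^2)$ and $b=x+R(x)+o(h^2)$, so

$$q(a)+q(b)-2q(x)=-2\varepsilon R(x)^2+o(h^2)<0 .$$

Together with (6), this gives $2M<(\phi-q)(a)+(\phi-q)(b)$, which is impossible. Hence $0\in N(x)$, so $N(x)=N(0)$, and we can choose $a$ in (6) with $\phi(a)=0$. Then $2M\le2\phi(x)<M+q(b)$, so $M<q(b)\le Ch$.

We conclude that $\phi(y)\le y+\varepsilon+Ch$ for all $y\in S$. Reflecting both configurations gives $\phi(y)\ge y-\varepsilon-Ch$. As $\varepsilon$ is arbitrary, $\Delta_\infty\to0$. □

## 5. Normalization of the error

**Proposition 7** (The factor $1/n$ cannot be dropped)**.** *Let $p\ge5$ and $k=\lceil n^{2/(p+2)}\log n\rceil$, so that $(\star)$ holds. In the setting of Theorem 1, there are global optima $\hat X$ with $\Delta_{sim}(X,\hat X)\to\infty$ in probability.*

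*Proof.* Put $\varepsilon=h/(k\log n)$. Then $n\varepsilon^2=n^{(p-4)/(p+2)+o(1)}\to\infty$. For $x\in S$, let $J(x)$ be the set of sample points whose distance from $x$ is within $4\varepsilon$ of $R(x)$. It contains the $k$th neighbor of $x$.

Condition on $x$ and on a value $R(x)\in[\kappa h,h]$. The nearer and farther points are independent draws from $\mu$ conditioned on the inside and the outside of the ball, respectively. So $\#J(x)-1$ has conditional mean $O(k\varepsilon/h)=o(1)$.

Freeze $x$ and all of $J(x)$ whenever $\#J(x)\ge2$. This freezes at most $3\sum_x(\#J(x)-1)$ points. By Lemma 2(b) and Markov's inequality, that number is at most $n/2$ with probability tending to one. Moving each unfrozen point by at most $\varepsilon$ preserves all strict neighbor comparisons. Indeed, if $\#J(x)=1$, the comparisons at $x$ have margin greater than $4\varepsilon$. Otherwise $x$ stays fixed, and no point enters or leaves $B(x,R(x))$.

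View $X$ as an $n\times p$ matrix. Consider the polytope of vectors $v\in[-\varepsilon,\varepsilon]^n$ that vanish at frozen indices and are orthogonal to $\mathbf 1$ and to the columns of $X$. At a vertex $v$, all but at most $p+1$ of the unfrozen coordinates equal $\pm\varepsilon$, so $\|v\|^2\to\infty$. Add $v$ to the first column of $X$. A large multiple $\hat X$ of the result has objective value zero.

Let $w$ be the component of the first column of $X$ orthogonal to $\mathbf 1$ and to the other columns. By the law of large numbers, $\|w\|^2\asymp n$. Every column of a similarity image of $\hat X$ lies in the span of $\mathbf 1$ and the columns of $\hat X$. Since $v\perp w$,

$$\Delta_{sim}(X,\hat X)\ge\min_t\|w-t(w+v)\|^2\ge\tfrac14\min\{\|w\|^2,\|v\|^2\}\to\infty.\qquad\square$$

## 6. Conclusion and Discussion

Under $(\star)$, every configuration in $\mathbb R^p$ with the same kNN graph as the sample is, with high probability, uniformly close to the sample after a similarity. The boundary of $\mathcal X$ need not be smooth. Since an optimal embedding depends only on the graph, its distances estimate the true distances uniformly, up to a common factor. The key proposition of the original argument (Terada & von Luxburg, 2014, Proposition 4) thus becomes a consequence of the theorem. We have not determined whether smaller $k$ suffices, or whether the unnormalized sum tends to zero when $p\le4$.

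## References

Arias-Castro, E. Some theory for ordinal embedding. *Bernoulli*, 23(3):1663–1693, 2017.

Arias-Castro, E., Berenfeld, C., and Kane, D. Theoretical foundations of ordinal multidimensional scaling, including internal and external unfolding. arXiv:2310.00211, 2023.

Beckman, F. S. and Quarles, D. A. On isometries of Euclidean spaces. *Proc. Amer. Math. Soc.*, 4:810–815, 1953.

Boucheron, S., Bousquet, O., and Lugosi, G. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*, 9:323–375, 2005.

Cucuringu, M. and Woodworth, J. Point localization and density estimation from ordinal kNN graphs using synchronization. arXiv:1504.00722, 2015.

De Giorgi, E. *Frontiere orientate di misura minima*. Scuola Normale Superiore, Pisa, 1961.

Grothendieck, A. Critères de compacité dans les espaces fonctionnels généraux. *Amer. J. Math.*, 74:168–186, 1952.

Hashimoto, T. B., Sun, Y., and Jaakkola, T. S. Metric recovery from directed unweighted graphs. In *AISTATS*, 2015.

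John, F. Rotation and strain. *Comm. Pure Appl. Math.*, 14:391–413, 1961.

Kleindessner, M. and von Luxburg, U. Uniqueness of ordinal embedding. In *COLT*, 2014.

Shepard, R. Metric structures in ordinal data. *J. Math. Psych.*, 3(2):287–315, 1966.

Sibson, R. Studies in the robustness of multidimensional scaling: Perturbational analysis of classical scaling. *J. Roy. Statist. Soc. Ser. B*, 41(2):217–229, 1979.

Terada, Y. and von Luxburg, U. Local ordinal embedding. In *ICML*, pp. 847–855, 2014.

Totik, V. The Beckman–Quarles theorem via the triangle inequality. Preprint, 2020.

von Luxburg, U. and Alamgir, M. Density estimation from unweighted k-nearest neighbor graphs: a roadmap. In *NIPS*, pp. 225–233, 2013.
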